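\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm2e}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\KL}{\mathrm{KL}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Lap}{Lap}
\DeclareMathOperator{\sm}{softmax}

\title{Federated Learning with Pairwise Losses for Class Imbalance:\\
Matching Local and Global Optima without Realizability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under class imbalance, shifting the logits of each client makes its local optimum agree with the global one. This guarantee of FedShift needs a model that represents the true posterior and clients that hold every class. We propose FedPair, a one-versus-one local loss weighted by the predictions of the current global model. It keeps the guarantee, and its averaged gradient at the global model is exactly the global gradient, for every model. It only needs each pair of classes to meet on some client, and we prove that no loss can do with less. In the strongly convex case, FedPair converges to the true global optimum under arbitrary misspecification. In contrast, FedShift multiplies the approximation error by a worst-case factor of exactly $1/\gamma$, where $\gamma$ is an explicit measure of class overlap. With at most $s$ of $K$ classes per client, every fixed loss with its guarantee loses a factor of at least $(K-1)/(e(s-1))$. Finally, we show that the least inflation of gradient variance at which the bias can be removed is also exactly $1/\gamma$.
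\end{abstract}

\section{Introduction}
In federated learning, many clients train one model while their data stay where they were collected. Each client takes several gradient steps on its own objective, and a server averages the results \citep{mcmahan}. When the clients see the classes in different proportions, their objectives have different minimizers, and the local steps pull the model away from the global optimum.

\citet{shen} address this with FedShift, which adds the log-ratio of the local and global class probabilities to the logits. Their main theorem says that the optimum of each shifted local objective is a global optimum, and their strongly convex convergence result rests on it. The proof uses two conditions. The model must be \emph{realizable}, meaning that it can output the true posterior, and each client must give positive probability to each class. The first condition is not to be expected of a small network or a linear head on frozen features. The second fails whenever a client misses a class.

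In this work, we replace the shift by a pairwise loss, FedPair, and extend the theorem beyond both conditions. For realizable models, the global optimum minimizes every local objective. For arbitrary models, the averaged local gradient equals the global gradient, and the remaining client drift is bounded by the approximation error. We derive convergence results in the strongly convex and non-convex cases. We then compare FedPair with all other smooth losses on the classifier output. We compute the exact worst-case bias of FedShift, characterize the label distributions for which this bias can be avoided, and find the exact cost of avoiding it in gradient variance.

\section{Related Works}
One family of methods treats client drift in parameter space. FedProx \citep{fedprox} penalizes the distance to the global model, and SCAFFOLD \citep{scaffold} maintains control variates as large as the model. Analyses of plain local SGD take a bound on gradient heterogeneity as an assumption \citep{koloskova,woodworth,patel}. Our convergence proofs use standard local SGD arguments, but we derive the heterogeneity bound from the loss, and it vanishes with the approximation error.

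A second family changes the loss on the classifier output. The prior correction goes back to case-control studies \citep{prentice} and is known as logit adjustment in long-tailed learning \citep{menon}. Federated relatives include FedRS \citep{fedrs}, FedLC \citep{fedlc} and FedShift, and \citet{fedntd} add distillation from the global model. \citet{breitholtz} show that local and global softmax parameters agree under missing classes when the model is realizable, and they point out that the argument fails otherwise. Importance weighting \citep{wu} does not need realizability, but it cannot restore a class that a client lacks.

The idea closest to ours is local case-control sampling. \citet{fithian} use a pilot model to make a corrected binary logistic regression consistent under misspecification. \citet{han} treat several classes and show that their estimator is then biased, even with a perfect pilot. We use the global model as a pilot, for any number of classes. Splitting a multiclass problem into pairs is classical \citep{hastie,titsias}, and \citet{maystre} write the softmax likelihood equations as a balance of pairwise flows. Our constant $\gamma$ is one minus the strong data processing constant of the channel from labels to clients. Its reduction to two classes is due to \citet{ordentlich}. One of our proofs borrows the minimal-support argument of \citet{motzkin}.

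Section~\ref{sec:method} formulates the problem, presents FedPair and analyzes its convergence. Section~\ref{sec:compare} proves the lower bounds and the optimality results. Section~\ref{sec:conclusion} concludes.

\section{FedPair: Federated Learning with Pairwise Losses}\label{sec:method}
\subsection{Problem Formulation}
There are $N$ clients with distributions $P_i$ and weights $a_i>0$ summing to one, and $K\ge2$ classes. The global distribution is $P=\sum_ia_iP_i$, with class probabilities $P(k)>0$ and posterior vector $p(x)$. A model has logits $f(w;x)\in\mathbb R^K$ and predictions $q^w(x)=\sm f(w;x)$. The logits are integrable in $x$ and continuously differentiable in $w$. Their Jacobian $J$ has operator norm at most $B$ near the parameters considered. The goal is to minimize $L(w)=\E_P[-\ln q^w_y(x)]$. Up to an additive constant, this is the excess risk
\[
\cE(w)=\E_x\,\KL\big(p(x)\,\|\,q^w(x)\big),
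\]
where $\E_x$ is the expectation under $P$. We call $\varepsilon=\inf_w\cE(w)$ the approximation error. The model is realizable if $\cE(w)=0$ for some $w$. We write $e_k$ for the coordinate vectors of $\mathbb R^K$.

\paragraph{Class Imbalance}
As in \citet{shen}, we assume $P_i(x\mid y)=P(x\mid y)$ and known class probabilities. Let $W_{ik}=a_iP_i(k)/P(k)$ be the share of class $k$ held by client $i$, and let $S_i=\{k:W_{ik}>0\}$. Then $\sum_iW_{ik}=1$, and for every integrable $h$,
\begin{equation}\label{eq:change}
a_i\,\E_{P_i}h(x,y)=\E_x\sum_{y}W_{iy}\,p_y(x)\,h(x,y).
\end{equation}
Terms with $W_{iy}=0$ are always read as zero. We measure the overlap of the classes by
\begin{equation}\label{eq:overlap}
\omega_{jk}=\sum_i\min(W_{ij},W_{ik}),\qquad \omega=\min_{j\ne k}\omega_{jk},\qquad
\gamma=\min_{j\ne k}\ \inf_{0<t<1}\sum_{i:\,j,k\in S_i}\frac{W_{ij}W_{ik}}{tW_{ij}+(1-t)W_{ik}}.
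\end{equation}
Bounding each denominator by the larger share gives $\omega\le\gamma$. Taking $t=1/2$ gives $\gamma\le\min(1,2\omega)$, and shows that $\gamma<1$ unless all clients have the same class probabilities. Both $\omega$ and $\gamma$ are positive exactly when every pair of classes is held by some client.

\paragraph{Client Drift}
Let $v$ be the global model at the start of a round. We allow the local loss $\ell_i(z,y;q)$ on the logits $z$ to depend on the prediction $q=q^v(x)$, which we call the \emph{anchor}. The local objective is
\[
F_i(w;v)=\E_{P_i}\,\ell_i\big(f(w;x),y;q^v(x)\big).
\]
Gradients are taken in the first argument, and $g_i(q,y)=\nabla\ell_i(\ln q,y;q)$. We want two properties, for all positive probability vectors $p$ and $q$.
\begin{itemize}
\item The losses are \emph{aligned} if $z=\ln p$ minimizes $\sum_yW_{iy}p_y\ell_i(z,y;q)$ for every $i$.
\item The losses are \emph{unbiased} if $\sum_iW_{iy}\,g_i(q,y)=q-e_y$ for every $y$.
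\end{itemize}
Alignment says that no client drifts away from the true posterior. Unbiasedness says that the clients together follow the cross-entropy gradient $q-e_y$. FedAvg is unbiased and FedShift is aligned. In general, neither has both properties.

\subsection{Method}
The cross-entropy gradient is a sum over pairs of classes:
$q-e_y=\sum_{k\ne y}q_k(e_k-e_y)$.
When $q=p$, the push of class $j$ against class $k$ cancels the push of $k$ against $j$ in expectation. We therefore distribute each pair among the clients that hold both classes, so that this cancellation takes place inside every client. Assume $\omega>0$, and for $y\in S_i$ define
\begin{equation}\label{eq:loss}
\ell_i(z,y;q)=\frac1{W_{iy}}\sum_{k\ne y}\theta_i(y,k)\,(q_y+q_k)\,\ln\big(1+e^{z_k-z_y}\big),
\end{equation}
with the Metropolis-type weights
\begin{equation}\label{eq:theta}
\theta_i(j,k)=\min(W_{ij},W_{ik})/\omega_{jk}.
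\end{equation}
Algorithm~\ref{alg} runs FedAvg on this loss. The table $(\omega_{jk})$ is a sum over clients and is computed once. After that, FedPair communicates as much as FedAvg, keeps no client state and needs one extra forward pass per sample.

\begin{algorithm}[ht]
\caption{FedPair}\label{alg}
\KwIn{rounds $T$, local steps $I$, step size $\eta$, radius $R\in(0,\infty]$, model $w^0$ with $\|w^0\|\le R$}
\KwOut{the global model $w^T$}
\For{$t=0,\dots,T-1$}{
  $v\gets w^t$\;
  \ForEach{client $i$}{
    $w_{i,0}\gets v$\;
    \For{$\tau=0,\dots,I-1$}{
      draw a fresh batch from $P_i$ and compute the stochastic gradient $\hat g$ of $F_i(\cdot\,;v)$ at $w_{i,\tau}$\;
      $w_{i,\tau+1}\gets$ projection of $w_{i,\tau}-\eta\hat g$ onto $\{w:\|w-v\|\le2R\}$\;
    }
  }
  $w^{t+1}\gets$ projection of $\sum_ia_iw_{i,I}$ onto $\{w:\|w\|\le R\}$\;
}
\end{algorithm}

\begin{thm}\label{thm:main}
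Suppose every pair of classes is held by some client. Then the FedPair losses are convex in $z$, aligned and unbiased, and the following hold.
\begin{enumerate}
\item[(a)] Let the model be realizable and $v$ be arbitrary. Every global optimum minimizes every $F_i(\cdot\,;v)$. Conversely, every minimizer of $\sum_ia_iF_i(\cdot\,;v)$ is a global optimum, and so is every minimizer of $F_i(\cdot\,;v)$ if client $i$ holds all classes.
\item[(b)] For every model and every $v$, we have $\sum_ia_i\nabla F_i(v;v)=\nabla L(v)$. If $f$ is affine in $w$, then $v$ minimizes $L$ over a convex set if and only if it minimizes $\sum_ia_iF_i(\cdot\,;v)$ over that set.
\item[(c)] For every model and all $v,w$,
\[
\sum_ia_i\big[F_i(w;v)-\inf F_i(\cdot\,;v)\big]\le(K-1)\,\cE(w),
\qquad
\sum_ia_i\|\nabla F_i(v;v)\|^2\le\frac{4B^2}{\omega}\,\cE(v).
\]
\end{enumerate}
\end{thm}

\begin{proof}
Convexity is clear. Since $\theta_i$ is symmetric,
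\begin{equation}\label{eq:pairs}
\sum_yW_{iy}p_y\ell_i(z,y;q)=\sum_{j<k}\theta_i(j,k)(q_j+q_k)\Big[p_j\ln(1+e^{z_k-z_j})+p_k\ln(1+e^{z_j-z_k})\Big].
\end{equation}
Each bracket is a binary cross-entropy. For positive $p$, it is minimized exactly when $z_j-z_k=\ln(p_j/p_k)$. This proves alignment. Differentiating \eqref{eq:loss} at $z=\ln q$ gives
\begin{equation}\label{eq:grad}
W_{iy}\,g_i(q,y)=\sum_{k\ne y}\theta_i(y,k)\,q_k(e_k-e_y).
\end{equation}
Since $\sum_i\theta_i(y,k)=1$, the losses are unbiased.

(a) The global optima are the $w$ with $q^w=p$ almost surely. They minimize every bracket, and hence every $F_i$ by \eqref{eq:change}. In the sum over clients, and for a client that holds all classes, every bracket has positive weight. A minimizer must then match all ratios $p_j/p_k$ almost surely, so it has $q^w=p$.

(b) By \eqref{eq:change} and unbiasedness,
$\sum_ia_i\nabla F_i(v;v)=\E_x[J^\top(q^v-p)]=\nabla L(v)$.
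For affine $f$, both objectives are convex, and they have the same first-order optimality condition at $v$.

(c) Let $d(a,b)=a\ln(a/b)-a+b\ge0$. At $z=f(w;x)$, the bracket in \eqref{eq:pairs} exceeds its infimum by
\[
d(p_j,q^w_j)+d(p_k,q^w_k)-d(p_j+p_k,\,q^w_j+q^w_k)\le d(p_j,q^w_j)+d(p_k,q^w_k).
\]
The right side sums over pairs to $(K-1)\KL(p\|q^w)$. Since $q_j+q_k\le1$ and $\sum_i\theta_i(j,k)=1$, the first bound follows.

For the second bound, put $q=q^v(x)$, $\delta_{jk}=p_jq_k-p_kq_j$ and $\sigma_{jk}=p_jq_k+p_kq_j$, with $0/0=0$. By \eqref{eq:grad},
\[
a_i\nabla F_i(v;v)=\E_x\Big[J^\top\sum_{j<k}\theta_i(j,k)\,\delta_{jk}(e_k-e_j)\Big].
\]
Since $\theta_i(j,k)\le W_{ij}/\omega$, we have
$\E_x\sum_{j<k}\theta_i(j,k)\sigma_{jk}\le\omega^{-1}\E_x\sum_jW_{ij}p_j=a_i/\omega$.
The Cauchy--Schwarz inequality therefore gives
\[
a_i\|\nabla F_i(v;v)\|^2\le\frac{2B^2}{\omega}\,\E_x\sum_{j<k}\theta_i(j,k)\frac{\delta_{jk}^2}{\sigma_{jk}}.
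\]
Sum over $i$. Lagrange's identity and Jensen's inequality finish the proof:
\[
\sum_{j<k}\frac{\delta_{jk}^2}{\sigma_{jk}}
\le2\sum_{j<k}\big(\sqrt{p_jq_k}-\sqrt{p_kq_j}\big)^2
=2-2\Big(\sum_k\sqrt{p_kq_k}\Big)^2
\le2-2e^{-\KL(p\|q)}\le2\KL(p\|q).\qedhere
\]
\end{proof}

For a realizable model and clients that hold all classes, part (a) is the conclusion of Theorem~1 of \citet{shen}. Parts (b) and (c) need neither condition. Section~\ref{sec:missing} shows that a client with a missing class cannot in general have zero drift when $\varepsilon>0$.

Note that convexity, alignment and unbiasedness hold for any weights $\theta_i(j,k)\ge0$ that are symmetric, sum to one over $i$ and vanish unless $j,k\in S_i$. We call such weights \emph{admissible}. They may depend on the anchor.

\subsection{Convergence Analysis}
A client with missing classes cannot see all directions in parameter space. We therefore ask for strong convexity only in the directions that it sees.

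\begin{assumption}\label{as:smooth}
$L$ and all $F_i(\cdot\,;v)$ are $\beta$-smooth, where $\beta$ is enlarged if necessary so that $\beta\ge B^2/(2\omega)$. The batches are independent, and the stochastic gradients have norm at most $G$.
\end{assumption}

\begin{assumption}\label{as:convex}
$L$ has a global minimizer $w^*$ with $\|w^*\|\le R<\infty$, and is $\nu$-strongly convex on $\{\|w\|\le R\}$. There are orthogonal projections $\Pi_i$ such that the sample losses of client $i$ depend on $w$ only through $\Pi_iw$, and
\[
\langle\nabla F_i(w;v)-\nabla F_i(w';v),\,w-w'\rangle\ge\mu\|\Pi_i(w-w')\|^2
\]
whenever $\|v\|\le R$ and $\|w\|,\|w'\|\le3R$. The constants $\mu,\nu$ and $\lambda=\lambda_{\min}(\sum_ia_i\Pi_i)$ are positive.
\end{assumption}

For example, take $f(w;x)=f_0(x)+J(x)w$ with $f_0$ and $J$ bounded. Suppose that $L$ has a minimizer and that no $u\ne0$ makes the entries of $J(x)u$ all equal almost surely. Differentiating \eqref{eq:loss} gives Assumption~\ref{as:smooth} with $\beta=KB^2/(4\omega)$ and $G=KB/\omega$. On bounded sets, $L$ is strongly convex, and the Hessian of $F_i$ dominates a positive multiple of the form $\E_{P_i}\sum_{k\in S_i}((Ju)_k-(Ju)_y)^2$. Let $\Pi_i$ project onto the orthogonal complement of the kernel of this form. Since $\omega>0$, these kernels intersect only in zero. So Assumption~\ref{as:convex} holds, however large $\varepsilon$ is.

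We write $\rho=1-(1-\eta\mu)^I$, $\alpha=\eta I$ and $\bar a=\sum_ia_i^2$. We first bound the progress of one client in one round.

\begin{lem}\label{lem:local}
Under Assumptions~\ref{as:smooth} and~\ref{as:convex}, let $\eta\mu\le1$. Conditionally on $v$,
\begin{align}
\E\|w_{i,I}-w^*\|^2&\le\|v-w^*\|^2-\rho\|\Pi_i(v-w^*)\|^2+\rho\Big(\frac{\|\nabla F_i(w^*;v)\|^2}{\mu^2}+\frac{\eta G^2}{\mu}\Big),\label{eq:l1}\\
\E\|w_{i,\tau}-v\|^2&\le2\eta^2\tau^2\|\nabla F_i(v;v)\|^2+2\eta^2\tau G^2.\label{eq:l2}
\end{align}
\end{lem}

\begin{proof}
Let $\tilde w=v-\Pi_i(v-w^*)$. Then $\|\tilde w-v\|\le2R$ and $\nabla F_i(\tilde w;v)=\nabla F_i(w^*;v)$. Call the norm of this gradient $\zeta$. Every $w_{i,\tau}-\tilde w$ lies in the range of $\Pi_i$. Since projections are nonexpansive, $X_\tau=\E\|w_{i,\tau}-\tilde w\|^2$ satisfies
\[
X_{\tau+1}\le(1-2\eta\mu)X_\tau+2\eta\zeta\sqrt{X_\tau}+\eta^2G^2\le(1-\eta\mu)X_\tau+\eta\zeta^2/\mu+\eta^2G^2.
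\]
Unroll from $X_0=\|\Pi_i(v-w^*)\|^2$, and add the orthogonal part $\|\tilde w-w^*\|^2=\|v-w^*\|^2-X_0$. This gives \eqref{eq:l1}.

Similarly, with $\zeta'=\|\nabla F_i(v;v)\|$, the quantity $Y_\tau=\E\|w_{i,\tau}-v\|^2$ satisfies $Y_{\tau+1}\le Y_\tau+2\eta\zeta'\sqrt{Y_\tau}+\eta^2G^2$. Induction gives $\sqrt{Y_\tau}\le\eta\tau\zeta'+\eta G\sqrt\tau$, and \eqref{eq:l2} follows.
\end{proof}

\begin{thm}\label{thm:convex}
Under Assumptions~\ref{as:smooth} and~\ref{as:convex}, let $\eta\mu\le1$. For every number $I$ of local steps,
\begin{equation}\label{eq:many}
\E\|w^T-w^*\|^2\le(1-\lambda\rho)^T\|w^0-w^*\|^2+\frac{\eta G^2}{\lambda\mu}+\frac{2\beta(K-1)\varepsilon}{\lambda\mu^2}.
\end{equation}
If also $\alpha\le\min\{2R/G,\ \sqrt{\nu/\beta}/(6\beta)\}$, then
\begin{equation}\label{eq:exact}
\E\|w^T-w^*\|^2\le\Big(1-\frac{\alpha\nu}2\Big)^T\|w^0-w^*\|^2+\frac{6\eta G^2\bar a}{\nu}+\frac{6\beta^2\alpha\eta G^2}{\nu^2}+\frac{48\beta^3\alpha^2\varepsilon}{\nu^2}.
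\end{equation}
\end{thm}

\begin{proof}
Condition on $v=w^t$ and put $u=v-w^*$. Smoothness and Theorem~\ref{thm:main}(c) give
$\sum_ia_i\|\nabla F_i(w^*;v)\|^2\le2\beta(K-1)\varepsilon$.
Averaging \eqref{eq:l1} and using Jensen's inequality,
\[
\E\|w^{t+1}-w^*\|^2\le(1-\lambda\rho)\|u\|^2+\rho\big(2\beta(K-1)\varepsilon/\mu^2+\eta G^2/\mu\big).
\]
Unrolling proves \eqref{eq:many}.

If $\alpha G\le2R$, the local projections are inactive. By Theorem~\ref{thm:main}(b),
\begin{equation}\label{eq:round}
\sum_ia_iw_{i,I}=v-\alpha\nabla L(v)-\alpha b-\xi,\qquad
b=\frac1I\sum_{\tau<I}\sum_ia_i\big[\nabla F_i(w_{i,\tau};v)-\nabla F_i(v;v)\big].
\end{equation}
Here $\xi$ is a sum of martingale differences, so $\E\xi=0$ and $\E\|\xi\|^2\le\alpha\eta G^2\bar a$. Let $\Delta=L(v)-L(w^*)$. By \eqref{eq:l2}, Theorem~\ref{thm:main}(c) and $4B^2/\omega\le8\beta$,
\[
\E\|b\|^2\le\beta^2\big(8\beta\alpha^2(\varepsilon+\Delta)+\alpha\eta G^2\big).
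\]
We also have $\langle\nabla L(v),u\rangle\ge\Delta+\frac\nu2\|u\|^2$, $\|\nabla L(v)\|^2\le2\beta\Delta$ and $2|\langle b,u\rangle|\le\frac\nu2\|u\|^2+\frac2\nu\|b\|^2$. Hence
\begin{align*}
\E\|w^{t+1}-w^*\|^2
&\le\Big(1-\frac{\alpha\nu}2\Big)\|u\|^2-(2\alpha-6\alpha^2\beta)\Delta+\Big(\frac{2\alpha}\nu+3\alpha^2\Big)\E\|b\|^2+3\E\|\xi\|^2\\
&\le\Big(1-\frac{\alpha\nu}2\Big)\|u\|^2-\alpha\Delta+\frac{24\beta^3\alpha^3}{\nu}(\varepsilon+\Delta)+\frac{3\beta^2\alpha^2\eta G^2}{\nu}+3\alpha\eta G^2\bar a,
\end{align*}
where we used $\nu\le\beta$ and $\alpha\le1/(6\beta)$. Since $24\beta^3\alpha^2\le\nu$, the terms in $\Delta$ have a nonpositive sum. Unrolling proves \eqref{eq:exact}.
\end{proof}

With $\lambda=1$ and $\varepsilon=0$, bound \eqref{eq:many} reads $(1-\eta\mu)^{IT}\|w^0-w^*\|^2+\eta G^2/\mu$. Thus every local step contributes to the contraction, as in Theorem~2 of \citet{shen}. With $\alpha=4\ln T/(\nu T)$, bound \eqref{eq:exact} tends to zero for every $\varepsilon$. In the non-convex case, FedPair finds approximate stationary points of the original objective $L$.

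\begin{thm}\label{thm:nonconvex}
Under Assumption~\ref{as:smooth}, with $R=\infty$ and $\alpha\le1/(6\beta)$,
\[
\frac1T\sum_{t<T}\E\|\nabla L(w^t)\|^2\le\frac{4(L(w^0)-\inf L)}{\alpha T}+3\beta^2\alpha^2G^2+6\beta\eta G^2\bar a.
\]
\end{thm}

\begin{proof}
Equation \eqref{eq:round} holds with $\|b\|\le\beta\alpha G$. Smoothness and Young's inequality give
\[
\E L(w^{t+1})\le L(v)-\Big(\frac\alpha2-\frac{3\beta\alpha^2}2\Big)\|\nabla L(v)\|^2+\Big(\frac\alpha2+\frac{3\beta\alpha^2}2\Big)\E\|b\|^2+\frac{3\beta}2\E\|\xi\|^2.
\]
Use $3\beta\alpha^2/2\le\alpha/4$ and sum over $t$.
\end{proof}

\section{Comparison with Other Local Losses}\label{sec:compare}
\subsection{Setup}
\paragraph{Losses}
A \emph{family} is any collection of losses $\ell_i(z,y;q)$, $y\in S_i$, that are twice continuously differentiable in $z$ and unchanged when a constant is added to all logits. It may depend on the weights and class probabilities of all clients, but not on $P(x\mid y)$. A family is \emph{fixed} if it ignores the anchor. It is \emph{weakly aligned} if the alignment condition holds whenever $q=p$. FedShift, with shift $-\infty$ on missing classes, is the fixed aligned family
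\[
\ell_i(z,y)=\ln\sum_kW_{ik}e^{z_k}-\ln(W_{iy}e^{z_y}).
\]

\paragraph{Instances}
The lower bounds use three inputs. Inputs $x_1,x_2$ have mass $\pi$ each and arbitrary positive posteriors $p^1,p^2$. Input $x_0$ has the remaining mass and posterior $(P(k)-\pi p^1_k-\pi p^2_k)/(1-2\pi)$, which is positive for small $\pi$. The class probabilities are then the prescribed ones. All models predict the true posterior at $x_0$.

\paragraph{Curvature}
For $r\in[0,\infty)^K$, let $|r|=\sum_kr_k$ and $W_i\circ r=(W_{ik}r_k)_k$. Define
\[
H(r)=\diag(r)-rr^\top/|r|,\qquad \widetilde H(r)=\sum_iH(W_i\circ r),
\]
with $H(0)=0$. These are the logit Hessians of cross-entropy and of the averaged FedShift loss. We need two lemmas. The second is the two-class reduction of \citet{ordentlich} in quadratic form, and we include a proof for completeness.

\begin{lem}\label{lem:structure}
Take an aligned family, and fix and suppress the anchor. For positive $r$, let $A_i(r)=\sum_yW_{iy}r_y\nabla^2\ell_i(\ln r,y)$. Then $A_i(r)\succeq0$ and
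\begin{equation}\label{eq:column}
A_i(r)e_y=-W_{iy}r_y\nabla\ell_i(\ln r,y)\quad\text{for all }y.
\end{equation}
Moreover, $\ell_i(z,y)$ depends only on the logits indexed by $S_i$.
\end{lem}

\begin{proof}
Alignment gives $A_i\succeq0$ and $\sum_kW_{ik}e^{z_k}\nabla\ell_i(z,k)=0$ for all $z$. Differentiating in $z_y$ gives \eqref{eq:column}. For $k\notin S_i$, column $k$ of $A_i$ is therefore zero. By symmetry so is row $k$, and \eqref{eq:column} gives $\partial_k\ell_i(z,y)=0$ for $y\in S_i$.
\end{proof}

\begin{lem}\label{lem:gamma}
For all $r\ge0$, we have $\gamma H(r)\preceq\widetilde H(r)\preceq H(r)$. The constant $\gamma$ cannot be increased, even if $r$ is restricted to positive probability vectors.
\end{lem}

\begin{proof}
We have $u^\top H(r)u=\min_c\sum_kr_k(u_k-c)^2$. So $H$ and $\widetilde H$ are superadditive in $r$, and $\widetilde H\preceq H$. If $r$ is proportional to $te_j+(1-t)e_k$, then $\widetilde H(r)$ equals $H(r)$ times the last sum in \eqref{eq:overlap}. This proves the lower bound for such $r$, and its sharpness follows by continuity.

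For general $r$ and $u$, shift $u$ so that $\langle r,u\rangle=0$. By matching positive terms $r_ku_k$ against negative ones, write $r=\sum_lr^l$, where each $r^l\ge0$ has at most two nonzero entries and $\langle r^l,u\rangle=0$. Then
\[
u^\top\widetilde H(r)u\ge\gamma\sum_lu^\top H(r^l)u=\gamma\sum_kr_ku_k^2=\gamma\,u^\top H(r)u.\qedhere
\]
\end{proof}

\subsection{Accuracy Comparison}
For a fixed family, let $\kappa\in[1,\infty]$ be the least factor such that every minimizer $\hat w$ of $\sum_ia_iF_i$ satisfies $\cE(\hat w)\le\kappa\inf\cE$, for all $P(x\mid y)$, all models and all parameter sets. This error remains with unlimited data and exact optimization.

\begin{thm}\label{thm:bias}
\begin{enumerate}
\item[(a)] If every client holds at least two classes, FedShift has $\kappa=1/\gamma$.
\item[(b)] If every client holds at most $s$ classes, where $s\ge2$, every fixed aligned family has $\kappa\ge\dfrac{K-1}{e(s-1)}$.
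\end{enumerate}
For affine models with one parameter $w\in[0,1]$, the worst-case factor is still at least a quarter of these values.
\end{thm}

\begin{proof}
Let $\bar\ell(z,y)=\sum_iW_{iy}\ell_i(z,y)$ and $A=\sum_iA_i$. Define
\[
D(p,q)=\sum_yp_y\big[\bar\ell(\ln q,y)-\bar\ell(\ln p,y)\big].
\]
By \eqref{eq:change}, minimizing $\sum_ia_iF_i$ amounts to minimizing $\E_xD(p,q^w)$. Put $r_t=p+t(q-p)$ and $u_t=(q-p)/r_t$, entrywise. Since $\sum_yr_{t,y}\nabla\bar\ell(\ln r_t,y)=0$, equation \eqref{eq:column} gives
\begin{equation}\label{eq:integral}
D(p,q)=\int_0^1\sum_y(p_y-r_{t,y})\langle\nabla\bar\ell(\ln r_t,y),u_t\rangle\,dt=\int_0^1t\,u_t^\top A(r_t)u_t\,dt.
\end{equation}
The same formula with $H$ in place of $A$ gives $\KL(p\|q)$. Let $m$ and $M$ be the infimum and supremum of $u^\top A(r)u/u^\top H(r)u$ over positive $r$ and nonconstant $u$. This ratio does not change when $r$ is rescaled. If $M=0$, every model is a minimizer and the factor is infinite. So assume $M>0$.

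\emph{A general lower bound.} Take any $c$ with $1<c<M/m$. Choose $(p^1,u^1)$ and $(p^2,u^2)$ whose ratios satisfy $\psi_1>c\psi_2$. Scale them so that $(u^1)^\top H(p^1)u^1=1$ and $(u^2)^\top H(p^2)u^2=c$. On the three-point instance, let
\[
f(w;x_1)=\ln p^1+\delta wu^1,\qquad f(w;x_2)=\ln p^2+\delta(1-w)u^2.
\]
As $\delta\to0$, Taylor's theorem gives, uniformly in $w\in[0,1]$,
\[
\frac{2\cE(w)}{\pi\delta^2}\to w^2+c(1-w)^2,\qquad
\frac{2\E_xD(p,q^w)}{\pi\delta^2}\to\psi_1w^2+c\psi_2(1-w)^2.
\]
On the parameter set $\{0,1\}$, the second limit selects $w=0$. There the first limit is $c$, against $1$ at $w=1$. Hence $\kappa\ge M/m$. On $[0,1]$, the second limit has a unique minimizer below $1/2$, where the first limit exceeds $c/4$. This gives the factor $M/(4m)$.

(a) Here $A=\widetilde H$, so Lemma~\ref{lem:gamma} gives $m=\gamma$ and $M\le1$. Let $r_1\to0$ with the other entries fixed. Since every client holds a second class, $\widetilde H(r)_{11}/H(r)_{11}\to\sum_iW_{i1}=1$. Thus $M=1$ and $\kappa\ge1/\gamma$. Conversely, \eqref{eq:integral} gives $\gamma\KL\le D\le\KL$, and this extends by continuity to $p$ with zero entries. So for every $w$,
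\[
\gamma\,\cE(\hat w)\le\E_xD(p,q^{\hat w})\le\E_xD(p,q^w)\le\cE(w).
\]

(b) We may assume $m>0$ and $M<\infty$. For $U\subseteq\{2,\dots,K\}$, let $r^U$ have first entry $1$, entries $n$ on $U$, and entries $1/n$ elsewhere. Let $\phi_i(U)=A_i(r^U)_{11}\ge0$. By Lemma~\ref{lem:structure}, $\phi_i(U)=\phi_i(U\cap S_i)$, and $\phi_i=0$ unless $1\in S_i$. Since $H(r^U)_{11}=1-1/|r^U|$,
\[
\sum_i\phi_i(U)\le M,\qquad\sum_i\phi_i(\emptyset)\le\frac{MK}n,\qquad\sum_i\phi_i(\{k\})\ge m\Big(1-\frac1n\Big).
\]
A client without class $k$ has $\phi_i(\{k\})=\phi_i(\emptyset)$. Therefore $\sum_{i:\,k\in S_i}\phi_i(\{k\})\ge m-o(1)$ as $n\to\infty$.

Now put each $k\ge2$ into $U$ independently with probability $t=1/(s-1)$. If $1,k\in S_i$, then $U\cap S_i=\{k\}$ with probability at least $t(1-t)^{s-2}\ge t/e$, where $0^0=1$. For a given client, these events are disjoint. Hence
\[
M\ge\E\sum_i\phi_i(U)\ge\frac te\sum_{k\ge2}\ \sum_{i:\,k\in S_i}\phi_i(\{k\})\ge\frac{K-1}{e(s-1)}\,(m-o(1)).\qedhere
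\]
\end{proof}

Even when every client holds all classes, part (a) shows that any class imbalance makes realizability indispensable for the FedShift guarantee. As an example with missing classes, take one equally weighted client for each $s$-subset of the classes, uniform on its subset. Then $\gamma=\omega=(s-1)/(K-1)$, so part (b) is tight up to the factor $e$. With ten classes and two per client, FedShift has $\kappa=9$. For FedPair on convex affine models, Theorem~\ref{thm:main}(b) identifies the global optimum exactly.

\subsection{Impact of Missing Classes}\label{sec:missing}
We first check that unbiasedness is not an unnecessarily strong demand.

\begin{lem}\label{lem:forced}
Let $g(q,y)\in\mathbb R^K$. Suppose that $\E_P[J^\top g(q^{w^*}(x),y)]=0$ at every global optimum $w^*$ of every affine model, for all $P(x\mid y)$. Then $g(q,y)=c\,(q-e_y)$ for a constant $c$.
\end{lem}

\begin{proof}
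On the three-point instance, take $f(w;x_l)=\ln q^l+wu^l$ for $l=1,2$ and $w\in\mathbb R$. Put $b^l=\sum_yp^l_yg(q^l,y)$. The point $w=0$ is optimal whenever $(u^1,u^2)$ is orthogonal to $(q^1-p^1,q^2-p^2)$. All such vectors are then orthogonal to $(b^1,b^2)$, so $(b^1,b^2)=c\,(q^1-p^1,q^2-p^2)$. Fixing $p^1\ne q^1$ fixes $c$. Now take $q^2=q$ and let $p^2\to e_y$.
\end{proof}

Apply the lemma to $g=\sum_iW_{iy}g_i$. It shows that a family whose averaged update always vanishes at the global optimum is unbiased up to a constant factor. Next apply it to $g=W_{iy}g_i$ for a client that misses class $k$. Then $g(q,k)=0$ forces $c=0$. So this client can be stationary at every misspecified global optimum only if its gradient at the anchor is identically zero. This is why Theorem~\ref{thm:main}(c) allows a drift when $\varepsilon>0$.

We now determine when unbiasedness is compatible with alignment. Let $\mathcal G$ be the graph on the classes in which two classes are adjacent if some client holds both.

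\begin{thm}\label{thm:exist}
\begin{enumerate}
\item[(a)] A fixed, aligned and unbiased family exists if and only if some client holds all classes.
\item[(b)] An aligned and unbiased family exists if and only if $\mathcal G$ is complete.
\item[(c)] A weakly aligned and unbiased family exists if and only if $\mathcal G$ is connected.
\end{enumerate}
\end{thm}

\begin{proof}
(a) If client $i$ holds all classes, let it use cross-entropy divided by $W_{iy}$, and let the others use the zero loss. Conversely, a fixed unbiased family satisfies
\[
\frac1{|r|}=\sum_i\frac{W_{i1}\,\partial_2\ell_i(\ln r,1)}{r_2}\qquad\text{for all positive }r.
\]
By Lemma~\ref{lem:structure}, term $i$ is zero unless $1,2\in S_i$, and it depends only on the entries of $r$ in $S_i$. If no client holds all classes, each term omits a variable. The $K$-fold mixed difference of the right side over $\{1,2\}^K$ is then zero. That of the left side is $\int_{[1,2]^K}(-1)^KK!\,|r|^{-K-1}dr\ne0$, a contradiction.

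(b) Theorem~\ref{thm:main} gives sufficiency. Conversely, for $k\ne y$, coordinate $k$ of $\sum_iW_{iy}g_i(q,y)$ is $q_k>0$. By Lemma~\ref{lem:structure}, only a client that holds both $y$ and $k$ can contribute to it.

(c) Weak alignment gives $\sum_yW_{iy}q_yg_i(q,y)=0$. Let $U$ be a component of $\mathcal G$, and sum over the clients with $S_i\subseteq U$. Unbiasedness gives $\sum_{y\in U}q_y(q-e_y)=0$. Any coordinate outside $U$ would be positive, so $\mathcal G$ is connected.

Conversely, let $\mathcal G$ be connected. Then the kernels of $H=H(q)$ and $\widetilde H=\widetilde H(q)$ both consist of the constant vectors. Let $\tilde q^{\,i}=(W_i\circ q)/|W_i\circ q|$, let $\widetilde H^+$ be the pseudoinverse, and define
\[
\ell_i(z,y;q)=\big\langle H\widetilde H^+(\tilde q^{\,i}-e_y),\,z\big\rangle+\KL(q\,\|\sm z).
\]
Since $\sum_yW_{iy}q_y(\tilde q^{\,i}-e_y)=0$, this family is weakly aligned. Since $\sum_iW_{iy}(\tilde q^{\,i}-e_y)=-\widetilde He_y/q_y$, we have $\sum_iW_{iy}g_i(q,y)=-He_y/q_y=q-e_y$.
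\end{proof}

\subsection{Impact of Data Heterogeneity on the Gradient Variance}
At an input where the anchor $q$ is the true posterior, the covariance of the logit gradient over clients and labels is
\[
V(q)=\sum_{i,y}W_{iy}\,q_y\,g_i(q,y)g_i(q,y)^\top.
\]
Cross-entropy on pooled data has $V(q)=H(q)$. The \emph{variance factor} of a family is the least $\chi$ such that $V(q)\preceq\chi H(q)$ for all positive probability vectors $q$.

To find the best factor, we must split $H(q)$ among the clients so that none is overloaded in any direction. For $c=(c_{jk})_{j<k}$, let $\Lap(c)=\sum_{j<k}c_{jk}(e_j-e_k)(e_j-e_k)^\top$. Note that $H(r)=\Lap\big((r_jr_k/|r|)_{j<k}\big)$.

\begin{lem}\label{lem:split}
For every probability vector $q$, there are $c^1,\dots,c^N\ge0$ such that $\sum_ic^i_{jk}=\gamma q_jq_k$ for all $j<k$ and $\Lap(c^i)\preceq\diag(W_i\circ q)$ for all $i$.
\end{lem}

\begin{proof}
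Let $\mathcal C(q)$ be the set of sums $\sum_ic^i$ with $c^i\ge0$ and $\Lap(c^i)\preceq\diag(W_i\circ q)$. It is compact and convex. Since $H(r)\preceq\diag(r)$, it contains the vector $\tilde c$ with $\Lap(\tilde c)=\widetilde H(q)$.

Suppose the lemma fails. By separation, there is $h=(h_{jk})_{j<k}$ such that
\[
\Phi(q)=\gamma\sum_{j<k}h_{jk}q_jq_k-\max_{c\in\mathcal C(q)}\langle h,c\rangle
\]
is positive somewhere on the simplex. The maximum is concave in $q$, because its constraints are jointly convex in $q$ and the $c^i$. Choose $q$ with $\Phi(q)>0$ whose support $U$ is as small as possible.

Let $u\ne0$ be supported on $U$ with $\sum_ku_k=0$. If $\sum_{j<k}h_{jk}u_ju_k\ge0$, then $\Phi$ is convex on the segment in which the line $q+tu$ meets the simplex. It is then positive at an endpoint, and both endpoints have smaller support. This contradicts the choice of $q$. So $\sum_{j<k}h_{jk}u_ju_k<0$ for every such $u$.

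By Lemma~\ref{lem:gamma}, the matrix $\Gamma=\widetilde H(q)-\gamma H(q)$ is positive semidefinite. It is supported on $U\times U$ and annihilates constant vectors, so it is a sum of matrices $uu^\top$ with $u$ as above. Since $\Gamma_{jk}=\gamma q_jq_k-\tilde c_{jk}$ for $j<k$, we obtain
$\Phi(q)\le\sum_{j<k}h_{jk}\Gamma_{jk}\le0$, a contradiction.
\end{proof}

\begin{thm}\label{thm:variance}
Every weakly aligned and unbiased family has variance factor at least $1/\gamma$. If $\gamma>0$, the loss \eqref{eq:loss} with suitable anchor-dependent admissible weights is convex, aligned and unbiased, and has variance factor exactly $1/\gamma$. With the explicit weights \eqref{eq:theta}, the factor is at most $1/\omega\le2/\gamma$.
\end{thm}

\begin{proof}
Fix $q$ and $u$. Draw $(i,y)$ with probability $W_{iy}q_y$, and let $Z=-\langle g_i(q,y),u\rangle$. Unbiasedness gives $\E[Z\mid y]=u_y-\langle q,u\rangle$, and weak alignment gives $\E[Z\mid i]=0$. Thus
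\[
u^\top H(q)u=\E[Zu_y]=\E\big[Z(u_y-\E[u_y\mid i])\big]\le\sqrt{u^\top V(q)u}\,\sqrt{u^\top\widetilde H(q)u}.
\]
If $V\preceq\chi H$ for all $q$, then $\widetilde H\succeq H/\chi$ for all $q$. Lemma~\ref{lem:gamma} gives $\chi\ge1/\gamma$.

For the upper bounds, take admissible weights. Let $C_i=\Lap\big((\theta_i(j,k)q_jq_k)_{j<k}\big)$ and $Q_i=\diag(W_i\circ q)$. Then $\sum_iC_i=H(q)$, and \eqref{eq:grad} reads $g_i(q,y)=-C_ie_y/(W_{iy}q_y)$. Hence $V(q)=\sum_iC_iQ_i^+C_i$. Suppose that
\begin{equation}\label{eq:load}
C_i\preceq\chi Q_i\quad\text{for all }i.
\end{equation}
On the coordinates $S_i$, the matrix $Q_i^{-1/2}C_iQ_i^{-1/2}$ then has eigenvalues in $[0,\chi]$. So $C_iQ_i^+C_i\preceq\chi C_i$, and $V(q)\preceq\chi H(q)$.

Take $\theta_i(j,k)=c^i_{jk}/(\gamma q_jq_k)$ from Lemma~\ref{lem:split}, extended symmetrically. The diagonal entries of $\Lap(c^i)\preceq Q_i$ force $c^i_{jk}=0$ unless $j,k\in S_i$. So these weights are admissible, and they satisfy \eqref{eq:load} with $\chi=1/\gamma$. Choosing the solution of least norm makes them semialgebraic, and hence measurable, in $q$.

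For the weights \eqref{eq:theta}, let $r_t$ be $q$ with the entries outside $\{k:W_{ik}>t\}$ set to zero. Since $\omega_{jk}\ge\omega$ and $|r_t|\le1$,
\[
\omega\,C_i\preceq\int_0^1|r_t|\,H(r_t)\,dt\preceq\int_0^1\diag(r_t)\,dt=Q_i.
\]
This is \eqref{eq:load} with $\chi=1/\omega$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}
We extended the agreement between local and global optima under class imbalance to misspecified models and missing classes. FedPair is aligned and unbiased whenever any family of losses can be, and it converges to the true optimum in the strongly convex case. The same constant $1/\gamma$ gives the worst-case bias of FedShift and the least variance factor at which an aligned loss can remove that bias. Larger batches reduce the variance, whereas no amount of data reduces the bias.

Our results are theoretical, and we report no experiments. They concern population objectives with exact label shift, known class probabilities and full participation. For misspecified non-convex models, they give stationarity rather than global optimality. It remains open to handle class-conditional distributions that differ between clients, and to close the factor $e$ in Theorem~\ref{thm:bias}(b).

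\end{document}
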